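# COBALT: Near-Optimal Block-Size Laws for Left–Right Preconditioning in Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Blockwise left–right methods such as NABLA and Shampoo collect second-moment statistics in order to approach the speed of SGD with the best preconditioner of their shape. We determine, up to one logarithmic factor, how close any algorithm can come when the noise statistics are known exactly.

Let a nonconvex objective have initial gap $\Delta$, and have smoothness $L$ and noise level $\sigma$ in an unknown norm. The norm is given by left and right block-diagonal factors with block sizes $k_1,k_2$ and joint condition number at most $\kappa$. If the norm is known, reaching dual gradient norm $\epsilon$ takes order $T_0=L\Delta\sigma^2/\epsilon^4$ queries. Put $\bar k=\min\{k_1+k_2,\kappa\}$. For sufficiently small $\epsilon$, the dimension-free minimax complexity is $\widetilde\Theta(\kappa\sqrt{\bar k}\,T_0)$ when each query also reports the blockwise row and column covariances of the noise. It is $\widetilde\Theta(\sqrt\kappa\,\bar k\,T_0)$ when each query reports the covariance of every $k_1\times k_2$ tile.

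The lower bounds cover all randomized algorithms under finite-variance noise. One algorithm, COBALT, attains both upper bounds. It is tuned to the problem constants, and its computation is exponential in the block sizes.

## 1 Introduction

This paper studies the matrix problem
$$\min_{X\in\mathbb R^{m\times n}}f(X),$$
where $f$ is smooth, possibly nonconvex, and accessed through unbiased stochastic gradients.

NABLA (Li and Yuan, 2026) preconditions this problem with block-diagonal estimates of the row and column Gram matrices of the gradient. The block sizes $(k_1,k_2)$ decide how much geometry it retains. Its convergence bound, however, is the same for all block sizes and shows no gain from preconditioning. In its language-model experiments the smallest blocks beat the largest, and the relation between block size and optimization quality is left open.

The purpose of such a method is to imitate a good preconditioner that nobody knows in advance. We therefore assume that one exists in NABLA's own family, and ask how many more queries are needed to match its guarantee. To separate the value of the statistics from the difficulty of estimating them, we give the algorithm their exact values. Table 1 gives the answer.

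**Table 1.** Dimension-free query complexity divided by $T_0$, for small $\epsilon$. The tilde hides one factor $\log((k_1+k_2)\kappa)$.

| Information used | Complexity $/\,T_0$ | Reference |
|---|---|---|
| The preconditioner itself | $\Theta(1)$ | Ghadimi and Lan (2013); Arjevani et al. (2023) |
| Gradients, through plain SGD | $O(\kappa^2)$ | Ghadimi and Lan (2013) |
| Gradients and row and column covariances | $\widetilde\Theta(\kappa\sqrt{\bar k})$ | **This paper** |
| Gradients and tile covariances | $\widetilde\Theta(\sqrt\kappa\,\bar k)$ | **This paper** |

The contributions are the following.

- **Two block-size laws.** Both laws depend on the sum $k_1+k_2$, although a tile has $k_1k_2$ entries. Once one side has large blocks, equally large blocks on the other side cost only a constant factor more.
- **A limit of left–right statistics.** Row and column covariances lose a factor $\sqrt{\kappa/\bar k}$, up to the logarithm, against tile covariances. The loss remains when the full $m\times m$ and $n\times n$ covariances are reported.
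- **A matching algorithm.** COBALT works with the most pessimistic covariance consistent with the report. When the noise has bounded kurtosis, it attains the tile rate from gradients alone.

Section 2 reviews related work, Section 3 defines the model, and Section 4 presents the algorithm. Section 5 states the guarantees and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

For coordinate-wise and one-sided methods, Jiang, Maladkar and Mokhtari (2024) and Xie et al. (2025a,b) prove rates governed by the best trace-normalized preconditioner. The nonconvex rates are stated in a fixed norm, such as $\ell_1$ or the nuclear norm. We ask for the guarantee of preconditioned SGD itself, in the unknown norm. Online scaling methods learn a preconditioner directly. Zhang et al. (2026) treat convex finite sums, and Hu and Simchi-Levi (2026) treat nonconvex problems with the identity as comparator.

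Two-sided methods include Shampoo (Gupta, Koren and Singer, 2018). Li, Dong and Lin (2026) prove a nonconvex nuclear-norm rate for it with a factor $\sqrt{m+n}$. Li and Yuan (2026) prove a noise-adaptive rate for NABLA. These works analyze particular algorithms. We know of no earlier block-size lower bound for all algorithms in the present model.

Our lower bound builds on the chain of Carmon et al. (2020) and on the Bernoulli masking and smooth gating of Arjevani et al. (2023). Carmon and Hinder (2024) hide information in rare samples to bound the price of adaptivity in convex optimization. We add a way to hide which blocks have low curvature, and a way to make exact covariance reports uninformative.

Our upper bound uses the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona (2023), with a quadratic penalty as in Zhang and Cutkosky (2024). The learner combines matrix exponential weights (Tsuda, Rätsch and Warmuth, 2005), the truncation of Catoni (2012) and Minsker (2018), and experts at several scales (van Erven and Koolen, 2016). Foster, Rakhlin and Sridharan (2018) also control an exponential potential by row and column variances.

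## 3 Preliminaries

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, and $c,C$ for positive absolute constants. Let $k_1\mid m$, $k_2\mid n$ and $k=k_1+k_2$. The row and column blocks cut a matrix $X$ into $k_1\times k_2$ *tiles* $X_\tau$. The map $\mathcal P_{k_i}$ keeps the diagonal blocks of size $k_i$ and zeroes the rest.

A *geometry* is a map $\mathcal H(X)=AXB$, where $A$ and $B$ are block-diagonal with block sizes $k_1$ and $k_2$, and
$$I\preceq A\preceq\kappa_1I,\qquad I\preceq B\preceq\kappa_2I,\qquad\kappa_1\kappa_2\le\kappa .$$
It acts on each tile separately, as $\mathcal H_\tau(X_\tau)=A_\tau X_\tau B_\tau$. Put $\|X\|_{\mathcal H}^2=\langle X,\mathcal HX\rangle$, with dual norm $\|\cdot\|_{\mathcal H^{-1}}$. The following assumptions hold for one unknown geometry.

**Assumption 1 (Initial gap).** $f(0)-\inf f\le\Delta$.

**Assumption 2 (Noise).** A query at $X$ returns $G=\nabla f(X)+\Xi$, using fresh randomness, with $\mathbb E\Xi=0$ and $\mathbb E\|\Xi\|^2_{\mathcal H^{-1}}\le\sigma^2$.

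**Assumption 3 (Smoothness).** $\|\nabla f(X)-\nabla f(Y)\|_{\mathcal H^{-1}}\le L\|X-Y\|_{\mathcal H}$ for all $X,Y$.

Each query also returns an exact *report* about the noise at $X$.

- In the **Gram model**, the report is $\mathbf L=\mathcal P_{k_1}(\mathbb E\,\Xi\Xi^\top)$ and $\mathbf R=\mathcal P_{k_2}(\mathbb E\,\Xi^\top\Xi)$. These are the centered versions of NABLA's statistics. We set $\mathsf p=\sqrt{\kappa\bar k}$.
- In the **tile model**, the report is the family $\Sigma(X)=(\Sigma_\tau)_\tau$ of covariance operators of the tiles $\Xi_\tau$. We set $\mathsf p=\bar k$.

A family $\Sigma$ determines marginals $\mathbf L(\Sigma)$ and $\mathbf R(\Sigma)$ linearly. Let $\mathcal S(X)$ be the set of positive semidefinite families consistent with the report at $X$. It is compact and convex, and it contains $\Sigma(X)$.

Algorithms know $k_1,k_2,\kappa,L,\Delta,\sigma$ and $\epsilon$. The *minimax complexity* is the least $T$ such that, for every $m$ and $n$, some randomized algorithm with at most $T$ queries guarantees
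$$\mathbb E\|\nabla f(X_{\rm out})\|_{\mathcal H^{-1}}\le\epsilon\tag{1}$$
on every instance.

## 4 The COBALT Algorithm

COBALT (covariance-pessimistic blockwise adaptive left–right method) runs one exponential-weights learner on each tile. Its parameters are
$$Q=\lceil256k\kappa\rceil,\quad\Lambda=Q^4,\quad M=Q^9,\quad E=\Big\lceil\frac{64\sqrt\kappa L\Delta}{\epsilon^2}\Big\rceil,\quad b=\Big\lceil\frac{6400\,\mathsf p\,\sigma^2\log Q}{M\epsilon^2}\Big\rceil .$$

### 4.1 Blockwise Experts

For a tile $g$, let $\mathcal T(g)$ be the symmetric block-diagonal matrix with these blocks:

1. one scalar $0$;
2. a scalar $v^\top gw$ for each $v\in\Lambda^{-2}\mathbb Z^{k_1}$ and $w\in\Lambda^{-2}\mathbb Z^{k_2}$ with $\|v\|,\|w\|\le1$;
3. a block $\lambda\begin{pmatrix}0&g\\g^\top&0\end{pmatrix}$ for each power of two $\lambda\in[\Lambda^{-2},1]$.

The map $\mathcal T$ is linear and $\|\mathcal T(g)\|_{\rm sp}\le\|g\|$. Its adjoint is $\mathcal T^*$. The prior $\Pi$ is diagonal. It gives mass $1-2/\Lambda$ to the first block, and spreads mass $1/\Lambda$ uniformly over the diagonal of each of the other two groups.

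### 4.2 Pessimistic Covariance

Let $\mathcal K(\Sigma_\tau)=\mathbb E\,\mathcal T(\xi)^2$ for a centered $\xi$ with covariance $\Sigma_\tau$. This is linear and monotone in $\Sigma_\tau$. Given scales $\theta_\tau>0$, define
$$V_\tau(\Sigma)=\frac{\Lambda^2\,\mathcal K(\Sigma_\tau)}{M^2b\,\theta_\tau^2},\qquad F(Y)=\log\operatorname{tr}e^Y,\qquad\psi(z)=\log(1+z+z^2/2).$$

**Algorithm 1: COBALT$(k_1,k_2)$.** Start at $0$ and run $E$ epochs. Each epoch begins at the current point, called $X_1$.

1. Average $Mb$ samples at $X_1$ to get $G_0$. Set $\theta_\tau=\|G_{0,\tau}\|$ and $Y_\tau=\log\Pi$. Tiles with $\theta_\tau=0$ stay idle in this epoch.
2. For $t=1,\dots,M$:
   - (a) Average $b$ samples at $X_t$ to get $G_t$, and read $\mathcal S(X_t)$.
   - (b) Choose $\hat\Sigma_t\in\arg\min_{\Sigma\in\mathcal S(X_t)}\sum_\tau\theta_\tau^2F(Y_\tau-V_\tau(\Sigma))$.
   - (c) Set $Y_\tau\leftarrow Y_\tau-V_\tau(\hat\Sigma_t)$, then $\varrho_\tau=e^{Y_\tau}/\operatorname{tr}e^{Y_\tau}$ and $W_{t,\tau}=\Lambda\theta_\tau\mathcal T^*(\varrho_\tau)$.
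   - (d) Set $Y_\tau\leftarrow Y_\tau+\psi(Z_{t,\tau})$, where $Z_{t,\tau}=\frac{\Lambda}{M\theta_\tau}\mathcal T(G_{t,\tau}-W_{t,\tau})$.
   - (e) Set $X_{t+1}=X_t-W_t/(LM\sqrt\kappa)$.

Output the starting point of a uniformly random epoch.

The step $W_t$ depends on the report at $X_t$ but not on the samples in $G_t$. In the Gram model, step (b) decides how each row's and column's variance is divided among its tiles.

## 5 Convergence Guarantees

**Notation.** Within an epoch, put $\mu_t=\nabla f(X_t)-W_t$ and $\gamma=\|\nabla f(X_1)\|_{\mathcal H^{-1}}$. A *density* is a positive semidefinite matrix of trace one, and $\mathrm{KL}(\nu\|\Pi)=\langle\nu,\log\nu-\log\Pi\rangle$. Define
$$\mathsf v_1(\Sigma)=k\sum_\tau\operatorname{tr}(\mathcal H_\tau^{-1}\Sigma_\tau),\qquad\mathsf v_2(\Sigma)=\operatorname{tr}(A^{-1}\mathbf L(\Sigma))+\operatorname{tr}(B^{-1}\mathbf R(\Sigma)).$$

The first lemma shows that one of these two variance measures is small on every covariance the algorithm may select.

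**Lemma 1** (Proof in Appendix B.1, Variance transfer). *There is $i\in\{1,2\}$ such that $\mathsf v_i(\Sigma)\le2\mathsf p\sigma^2$ for all $X$ and all $\Sigma\in\mathcal S(X)$.*

The next lemma bounds the regret of the learners. The variance is charged only to the comparator.

**Lemma 2** (Proof in Appendix B.2, Regret). *Condition on $X_1$ and $G_0$. Fix densities $\nu_\tau$ and put $U_\tau=\Lambda\theta_\tau\mathcal T^*(\nu_\tau)$. Then*
$$\mathbb E\frac1M\sum_t\langle\mu_t,U-W_t\rangle\le\sum_\tau\theta_\tau^2\mathrm{KL}(\nu_\tau\|\Pi)+\frac{\Lambda^2}{M^2}\mathbb E\sum_t\|\mu_t\|^2+\frac{3\Lambda^2}{2Mb}\sup_{X,\ \Sigma\in\mathcal S(X)}\sum_\tau\langle\nu_\tau,\mathcal K(\Sigma_\tau)\rangle .$$

The ideal preconditioned step can be represented by either group of experts.

**Lemma 3** (Proof in Appendix B.3, Comparator). *Let $U^0=\frac14\mathcal H^{-1}G_0$ and $i\in\{1,2\}$. There are densities $\nu_\tau$ such that the corresponding $U$ satisfies:*

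*(a) $\|U\|_{\mathcal H}\le\|U^0\|_{\mathcal H}$ and $\|U-U^0\|_{\mathcal H}\le2^{-8}\|G_0\|_{\mathcal H^{-1}}$;*

*(b) $\sum_\tau\theta_\tau^2\mathrm{KL}(\nu_\tau\|\Pi)\le\|U\|_{\mathcal H}^2+2^{-8}\|G_0\|^2_{\mathcal H^{-1}}$;*

*(c) $\sum_\tau\langle\nu_\tau,\mathcal K(\Sigma_\tau)\rangle\le8\Lambda^{-2}\,\mathsf v_i(\Sigma)\log\Lambda$ for every positive semidefinite family $\Sigma$.*

These lemmas give a descent inequality for each epoch, and hence the upper bound.

**Theorem 1** (Proof in Appendix B.4, Upper bound). *Under Assumptions 1–3, in either model and every dimension, COBALT achieves (1) with at most*
$$C\Big\lceil\frac{\sqrt\kappa L\Delta}{\epsilon^2}\Big\rceil\Big(\mathsf p\log(k\kappa)\frac{\sigma^2}{\epsilon^2}+(k\kappa)^9\Big)$$
*queries.*

**Corollary 1** (Proof in Appendix B.5, No reports). *Suppose that Assumptions 1–3 hold and no report is available. Suppose that $\mathbb E\langle U,\Xi\rangle^4\le K(\mathbb E\langle U,\Xi\rangle^2)^2$ for all $U$ and $X$, with $K$ known. Then a variant of COBALT satisfies Theorem 1 with $\mathsf p=\bar k$ and with $(k\kappa)^9$ replaced by $K(k\kappa)^{21}$.*

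Gaussian noise with any state-dependent covariance has $K=3$. Under Assumption 2 alone, the leading term of Theorem 1 cannot be improved beyond its logarithm.

**Theorem 2** (Proof in Appendix C, Lower bound). *Let $\epsilon^2\le c\min\{\sigma^2,L\Delta/\sqrt\kappa\}$. In either model there are dimensions $m,n$ in which every randomized algorithm achieving (1) under Assumptions 1–3 needs at least $c\sqrt\kappa\,\mathsf p\,T_0$ queries. In the Gram model this holds even if the full matrices $\mathbb E\,\Xi\Xi^\top$ and $\mathbb E\,\Xi^\top\Xi$ are reported.*

Combining the two theorems gives the main result.

**Theorem 3** (Block-size laws). *If $\epsilon^2\le c\min\{\sigma^2/(k\kappa)^9,\ L\Delta/\sqrt\kappa\}$, the minimax complexities of the two models satisfy*
$$c\,\kappa\sqrt{\bar k}\le\frac{T_{\rm Gram}}{T_0}\le C\,\kappa\sqrt{\bar k}\,\log(k\kappa),\qquad c\,\sqrt\kappa\,\bar k\le\frac{T_{\rm tile}}{T_0}\le C\,\sqrt\kappa\,\bar k\,\log(k\kappa).$$

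The common factor $\sqrt\kappa$ pays for unknown curvature. The factor $\mathsf p$ pays for finding the directions with low noise.

**Scope.** These are worst-case oracle bounds in high dimension. COBALT is tuned to $\sigma$, and its grid of experts is exponential in $k$. The hard instances use rare large samples, so we do not claim that Corollary 1 is optimal under its kurtosis assumption. The noiseless complexity is not determined here.

## 6 Conclusion

Larger blocks can represent a better preconditioner, but that preconditioner costs more to exploit. With exact row and column covariances, the minimax cost grows as $\sqrt{k_1+k_2}$. With exact tile covariances, it starts a factor $\sqrt\kappa$ lower and grows as $k_1+k_2$. The two laws meet when the block size reaches $\kappa$. Whether they can be attained in time polynomial in the block sizes remains open.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
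- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Carmon, Hinder (2024). The price of adaptivity in stochastic convex optimization. arXiv:2402.10898.
- Catoni (2012). Challenging the empirical mean and empirical variance. *Ann. Inst. H. Poincaré Probab. Statist.*
- Cutkosky, Mehta, Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML.*
- Foster, Rakhlin, Sridharan (2018). Online learning: sufficient statistics and the Burkholder method. *COLT.*
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
- Gupta, Koren, Singer (2018). Shampoo: preconditioned stochastic tensor optimization. *ICML.*
- Hu, Simchi-Levi (2026). Optimizing the preconditioner. arXiv:2607.17607.
- Jiang, Maladkar, Mokhtari (2024). Provable complexity improvement of AdaGrad over SGD. arXiv:2406.04592.
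- Li, Dong, Lin (2026). Convergence rate analysis of the AdamW-style Shampoo. arXiv:2601.07326.
- Li, Yuan (2026). NABLA: a noise-adaptive blockwise left–right preconditioning algorithm for stochastic optimization. arXiv:2611.32781.
- Minsker (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*
- Tsuda, Rätsch, Warmuth (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR.*
- van Erven, Koolen (2016). MetaGrad: multiple learning rates in online learning. *NeurIPS.*
- Xie, Wang, Reddi, Kumar, Li (2025a). Structured preconditioners in adaptive optimization. arXiv:2503.10537.
- Xie, Wang, Wu, Li (2025b). A tale of two geometries. arXiv:2511.20584.
- Zhang, Cutkosky (2024). Random scaling and momentum for non-smooth non-convex optimization. *ICML.*
- Zhang, Gao, Ye, Udell (2026). Stochastic gradient methods with online scaling. arXiv:2609.11751.

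# Appendix

Appendix A collects supporting facts. Appendix B proves the upper bounds, and Appendix C proves the lower bound.

## A Supporting Facts

Let $Y$ and $Z$ be symmetric matrices, and let $\varrho=e^Y/\operatorname{tr}e^Y$.

**(A1)** $F(Y+\psi(Z))\le F(Y)+\langle\varrho,Z+Z^2/2\rangle$. This follows from the Golden–Thompson inequality $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ and $\log x\le x-1$.

**(A2)** $F$ is convex with gradient $\varrho$. For every density $\nu$, the Gibbs variational principle gives $F(\log\Pi+Z)\ge\langle\nu,Z\rangle-\mathrm{KL}(\nu\|\Pi)$. Also, $\mathrm{KL}$ is convex in $\nu$.

**(A3)** $\psi(Z)\succeq Z-Z^2/2$. Indeed $(1+z+z^2/2)(1-z+z^2/2)\ge1$, so $\psi(z)\ge-\log(1-z+z^2/2)\ge z-z^2/2$.

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

Every $\Sigma\in\mathcal S(X)$ has the true marginals. Hence
$$\operatorname{tr}(A^{-1}\mathbf L)=\mathbb E\|A^{-1/2}\Xi\|^2\le\kappa_2\sigma^2,\qquad\operatorname{tr}(B^{-1}\mathbf R)\le\kappa_1\sigma^2 .$$
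So $\mathsf v_2\le2\max\{\kappa_1,\kappa_2\}\sigma^2\le2\kappa\sigma^2$. In the tile model $\mathsf v_1\le k\sigma^2$, which proves the claim there.

In the Gram model, $A,B\succeq I$ implies that $\sum_\tau\operatorname{tr}(\mathcal H_\tau^{-1}\Sigma_\tau)$ is at most each of the two traces above. So $\mathsf v_1\le k\min\{\kappa_1,\kappa_2\}\sigma^2$. The smaller of the bounds on $\mathsf v_1$ and $\mathsf v_2$ is at most their geometric mean, hence at most $\sqrt{2k\kappa}\,\sigma^2$. It is also at most $2\kappa\sigma^2$. ∎

### B.2 Proof of Lemma 2

Fix $t$. Let $Y_\tau$, $Y_\tau'$ and $Y_\tau''$ be the log-weights before step (c), after step (c), and after step (d). Let $\mathbb E_t$ average over $G_t$, and put $\bar Z_\tau=\mathbb E_tZ_{t,\tau}$. Then
$$\mathbb E_tZ_{t,\tau}^2=\bar Z_\tau^2+V_\tau(\Sigma(X_t)),\qquad\theta_\tau^2\|\bar Z_\tau\|_{\rm sp}^2\le\Lambda^2\|\mu_{t,\tau}\|^2/M^2 .$$
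By (A1) and the convexity of $F$,
$$\mathbb E_tF(Y_\tau'')\le F(Y_\tau)+\big\langle\varrho_\tau,\ \bar Z_\tau+\tfrac12\bar Z_\tau^2+\tfrac12V_\tau(\Sigma(X_t))-V_\tau(\hat\Sigma_t)\big\rangle .$$
Since $\Sigma(X_t)\in\mathcal S(X_t)$, first-order optimality in step (b) gives
$$\sum_\tau\theta_\tau^2\langle\varrho_\tau,V_\tau(\Sigma(X_t))\rangle\le\sum_\tau\theta_\tau^2\langle\varrho_\tau,V_\tau(\hat\Sigma_t)\rangle .\tag{2}$$
Therefore
$$\mathbb E_t\sum_\tau\theta_\tau^2\big(F(Y_\tau'')-F(Y_\tau)\big)\le\frac1M\langle\mu_t,W_t\rangle+\frac{\Lambda^2}{2M^2}\|\mu_t\|^2 .$$
At the start of the epoch $F(Y_\tau)=0$. At its end, (A2) and (A3) give
$$F(Y_\tau)\ge-\mathrm{KL}(\nu_\tau\|\Pi)+\sum_t\big\langle\nu_\tau,\ Z_{t,\tau}-\tfrac12Z_{t,\tau}^2-V_\tau(\hat\Sigma_t)\big\rangle .$$
Multiply by $\theta_\tau^2$, sum over $\tau$, take expectations, and compare the two bounds. Both $\hat\Sigma_t$ and $\Sigma(X_t)$ lie in $\mathcal S(X_t)$, which gives the last term of the lemma. ∎

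### B.3 Proof of Lemma 3

Fix a tile with $\theta=\theta_\tau>0$. The singular value decomposition of $A_\tau^{1/2}U_\tau^0B_\tau^{1/2}$ writes $U_\tau^0$ as a sum of at most $k$ rank-one pieces
$$U_l=\|U_l\|\,a_lb_l^\top .$$
The unit vectors $a_l$ are $A_\tau$-orthogonal, and the unit vectors $b_l$ are $B_\tau$-orthogonal. Put $h_l=\|U_l\|_{\mathcal H}$. Then $\sum_lh_l^2\le\theta^2/16$ and $\|U_l\|\le h_l\le\sqrt\kappa\|U_l\|$.

Let $U_\tau$ be the sum of the pieces with $h_l\ge\theta/Q$. The discarded pieces of all tiles have total squared $\mathcal H$-norm at most $k\|G_0\|^2/Q^2\le2^{-16}\|G_0\|_{\mathcal H^{-1}}^2$. This proves (a).

Put $\rho_1=4k\log\Lambda$ and $\rho_2=4\log\Lambda$. There are at most $(3\Lambda^2)^k$ grid experts. So a rank-one density in the second or third group has relative entropy at most $\rho_1$ or $\rho_2$, respectively.

We give each kept piece a weight $\alpha_l\le h_l^2/(\rho_i\theta^2)$, and place the remaining weight on the zero block. Convexity of $\mathrm{KL}$ then gives
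$$\theta^2\mathrm{KL}(\nu_\tau\|\Pi)\le\|U_\tau\|_{\mathcal H}^2+3\theta^2/\Lambda,$$
which sums to (b). It remains to choose the states and prove (c).

*Case $i=1$.* Take $\alpha_l=h_l^2/(\rho_1\theta^2)$ and $u_l=U_l/(\Lambda\theta\alpha_l)$. Since $\|u_l\|\le\rho_1Q/\Lambda\le1/4$, we can write $u_l=vw^\top$ with $\|v\|,\|w\|\le1/2$.

Round the coordinates of $v$ and $w$ to the grid, independently and without bias. Spread the weight $\alpha_l$ according to the law of the rounded pair. The rounded matrix has mean $u_l$ and lies within $2\sqrt k\,\Lambda^{-2}$ of it. Hence $\Lambda\theta\mathcal T^*(\nu_\tau)=U_\tau$, and
$$\langle\nu_\tau,\mathcal K(\Sigma_\tau)\rangle\le\frac{\rho_1}{\Lambda^2}\sum_l\frac{\langle U_l,\Sigma_\tau U_l\rangle}{h_l^2}+\frac{4k}{\Lambda^4}\operatorname{tr}\Sigma_\tau\le\frac{2\rho_1}{\Lambda^2}\operatorname{tr}(\mathcal H_\tau^{-1}\Sigma_\tau).$$
The last step uses that the matrices $U_l/h_l$ are $\mathcal H$-orthonormal.

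*Case $i=2$.* The number $x_l=\rho_2\theta\|U_l\|/(\Lambda h_l^2)$ lies in $[\Lambda^{-2},1/2]$. Choose a power of two $\lambda_l\in[x_l,2x_l)$. Put weight $\alpha_l=\|U_l\|/(\Lambda\theta\lambda_l)$ on the unit vector $(a_l,b_l)/\sqrt2$ in the block $\lambda_l$. Again $\Lambda\theta\mathcal T^*(\nu_\tau)=U_\tau$.

Let $\mathbf L_\tau$ and $\mathbf R_\tau$ be the row and column marginals of $\Sigma_\tau$. Then
$$\langle\nu_\tau,\mathcal K(\Sigma_\tau)\rangle=\sum_l\frac{\alpha_l\lambda_l^2}2\big(a_l^\top\mathbf L_\tau a_l+b_l^\top\mathbf R_\tau b_l\big)\le\frac{\rho_2}{\Lambda^2}\sum_l\frac{a_l^\top\mathbf L_\tau a_l+b_l^\top\mathbf R_\tau b_l}{(a_l^\top A_\tau a_l)(b_l^\top B_\tau b_l)} .$$
Each factor in the denominator is at least one. By orthogonality, the last sum is at most $\operatorname{tr}(A_\tau^{-1}\mathbf L_\tau)+\operatorname{tr}(B_\tau^{-1}\mathbf R_\tau)$.

In both cases, summing over the tiles gives (c). ∎

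### B.4 Proof of Theorem 1

Condition on the starting point of an epoch, and let $w^2=\frac1M\sum_t\|W_t\|^2$. Since $f$ is $\kappa L$-smooth in the Frobenius norm,
$$\mathsf D:=L\sqrt\kappa\,\big(f(X_1)-f(X_{M+1})\big)\ge\frac1M\sum_t\langle\mu_t,W_t\rangle+\Big(1-\frac{\sqrt\kappa}{2M}\Big)w^2 .$$
The update gives $L\|X_t-X_1\|_{\mathcal H}\le w$, so $\|\nabla f(X_t)-\nabla f(X_1)\|_{\mathcal H^{-1}}\le w$. For any $U$ it follows that
$$\frac1M\sum_t\langle\mu_t,U\rangle\ge\langle\nabla f(X_1),U\rangle-2w\|U\|_{\mathcal H}\ge\langle\nabla f(X_1),U\rangle-\frac{w^2}2-2\|U\|_{\mathcal H}^2 .$$
It also follows that
$$\frac{\Lambda^2}{M^2}\sum_t\|\mu_t\|^2\le\frac{3\kappa\gamma^2+6\kappa w^2}Q\le\frac{3\gamma^2+6w^2}{512}.$$

Apply Lemma 2 to the comparator of Lemma 3, with $i$ from Lemma 1. The total coefficient of $w^2$ is positive, so we drop that term:
$$\mathbb E\,\mathsf D\ge\mathbb E\Big[\langle\nabla f(X_1),U\rangle-3\|U\|_{\mathcal H}^2-2^{-8}\|G_0\|_{\mathcal H^{-1}}^2\Big]-\frac{3\gamma^2}{512}-\frac{96\,\mathsf p\sigma^2\log Q}{Mb}.$$
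We have $\mathbb E\langle\nabla f(X_1),U^0\rangle=\gamma^2/4$ and $\mathbb E\|G_0\|_{\mathcal H^{-1}}^2\le\gamma^2+\sigma^2/(Mb)$. By Lemma 3(a), the expectation of the bracket is at least
$$\frac{\gamma^2}4-\Big(\frac3{16}+\frac1{128}\Big)\Big(\gamma^2+\frac{\sigma^2}{Mb}\Big).$$
Thus
$$\mathbb E\,\mathsf D\ge\frac{\gamma^2}{32}-\frac{100\,\mathsf p\sigma^2\log Q}{Mb}\ge\frac{\gamma^2}{32}-\frac{\epsilon^2}{64}.$$
Summing over the epochs gives
$$\mathbb E\|\nabla f(X_{\rm out})\|_{\mathcal H^{-1}}^2\le\frac{32\sqrt\kappa L\Delta}E+\frac{\epsilon^2}2\le\epsilon^2 .$$
The algorithm makes $2EMb$ queries. ∎

### B.5 Proof of Corollary 1

Replace step (b) by an estimate from $b$ fresh pairs of samples $(G,G')$ at $X_t$. Let $\hat\Sigma_{t,\tau}$ be the empirical second moment of $(G-G')_\tau$. Its mean is $2\Sigma_\tau(X_t)$.

After whitening on the range of $\Sigma_\tau$, its mean squared Frobenius error is at most $8Kk^4/b$. So $\hat\Sigma_{t,\tau}\succeq\Sigma_\tau$ except with probability $8Kk^4/b$. When this domination holds, (2) holds for that tile. When it fails, the tile adds at most $\Lambda^2\operatorname{tr}\Sigma_\tau/(M^2b)$.

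If $b\ge8Kk^4\kappa\Lambda^2$, the expected total addition in an epoch is at most $\sigma^2/(Mb)$. In Lemma 2 the coefficient $3/2$ becomes $5/2$, and the supremum is over the true covariances. Appendix B.4 now applies once $b$ is at least this threshold and at least twice its original value. ∎

## C Proof of Theorem 2

By transposition, assume $d:=k_1\ge k_2$. Put $s=\lceil\sqrt\kappa\rceil$, fix an integer $N\ge s$, and let $J=Ns$.

We build an instance with smoothness $C$ and gap $CN$, and rescale it at the end. The construction uses a small number $\delta$ and a large integer $r$. The symbol $C_*$ denotes bounds that may depend on $N,d,\kappa$, but not on $\delta$ or $r$.

### C.1 A Gated Chain

There are $J$ *links* $j=(p,i)\in[N]\times[s]$, ordered lexicographically. We call $p$ the *phase*. Link $j$ has a variable $y_j\in\mathbb R^d$ and a length $\ell_j=\max\{1/s,2^{i-s}\}$. Within a phase, the lengths sum to at most $3$, adjacent lengths differ by a factor of at most $2$, and the last length is $1$.

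Fix two smooth nondecreasing functions whose derivatives have compact support:

- $\Gamma:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$;
- $\varphi:\mathbb R\to[-2,2]$, with $\varphi'=1$ on $[-1,1]$.

For $h\in[d]$ put $t_{j,h}=\sqrt d\,y_{j,h}/\ell_j$. Define
$$m_j^\pm=\frac1d\sum_h\Gamma(\pm t_{j,h}),\quad\phi_j=\frac1d\sum_h\varphi(t_{j,h}),\quad a_j^\pm=\Gamma(3m_j^\pm),\quad\tilde a_j^\pm=\Gamma(6m_j^\pm).$$
Let $\Psi(a,\phi)=-a^+(2+\phi)+a^-(2-\phi)$ and $a_{p,0}=(1,0)$. Define
$$I_p=\sum_{i=1}^s\ell_{p,i}\Psi(a_{p,i-1},\phi_{p,i}),\qquad O_p=\Psi(\tilde a_{p,s},\phi_{p,s}).$$
Both are nonincreasing in every coordinate. Finally, put
$$\omega_p=(1-a^+_{p,s})(1-a^-_{p,s}),\qquad\Omega_p=\sum_{p'\le p}\omega_{p'},\qquad\pi_p=\Gamma(\Omega_p)-\Gamma(\Omega_{p-1}),$$
$$H=\sum_p\pi_pI_p+C_0\sum_pO_p,$$
where $C_0$ is a large absolute constant. Note that $\pi_p\ge0$ and $\sum_p\pi_p\le1$.

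Call link $j$ *on* if $\max m_j^\pm\ge1/3$, and *lit* if $m_j^++m_j^-\ge1/12$. The *frontier* $j(y)$ is the successor of the last lit link, or $1$ if no link is lit. Let $\partial_j$ be the derivative in $y_j$ along $(1,\dots,1)/\sqrt d$.

**Lemma 4.**

*(a) Along a line of speed $v$, $\sum_p|\pi_p'|\le Cv$ and $\sum_p|\pi_p''|\le Cv^2$.*

*(b) We have $|I_p|\le C$, $\|\nabla I_p\|_\infty\le C/\sqrt d$ and $\|\nabla^2I_p\|_{\rm sp}\le Cs$. If $\|\zeta\|_\infty\le d^{-1/2}$, then $|\nabla^3I_p[v,v,\zeta]|\le Cs^2\|v\|^2$. The Hessian of $\sum_pO_p$ has spectral norm at most $C$.*

*(c) The partial derivatives of $H$ vanish on links beyond $j(y)$. On link $j(y)$ they are at most $C/\sqrt d$ in absolute value.*

*(d) If link $J$ is not on, then $\partial_jH\le-1/3$ for some $j$.*

*Proof.* (b) Each of $m_j^\pm$ and $\phi_j$ has partial derivatives at most $C/(\ell_j\sqrt d)$ and Hessian norm at most $C/\ell_j^2$. Its third derivative in directions $v,v,\zeta$ is at most $C\|v_j\|^2/\ell_j^3$. Each summand of $I_p$ is $\ell_j$ times a fixed smooth function of these averages on two adjacent links. The chain rule and $\ell_j\ge1/s$ give the bounds. The functions $O_p$ depend on distinct links of length one.

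(a) Let $v_p$ be the speed of link $(p,s)$. Then $|\omega_p''|\le Cv_p^2$ along the whole line. Since $\omega_p\ge0$, also $|\omega_p'|\le C\sqrt{\omega_p}\,v_p$.

If $\Omega_{p-1}>1$, then $\pi_p$ vanishes nearby. On the remaining initial range of $p$ we have $\sum\omega_p\le2$. By Cauchy–Schwarz, the sequences $\Omega_p,\Omega_p',\Omega_p''$ have total variation at most $2$, $Cv$ and $Cv^2$ on this range, and they start at zero. Hence the sequences
$$\Gamma'(\Omega_p)\Omega_p'\qquad\text{and}\qquad\Gamma''(\Omega_p)\Omega_p'^2+\Gamma'(\Omega_p)\Omega_p''$$
have total variation at most $Cv$ and $Cv^2$. Their increments are $\pi_p'$ and $\pi_p''$.

(c) On an unlit link $l=(p,i)$, both $a_l$ and $\tilde a_l$ vanish nearby. So $H$ depends on $y_l$ only through $\phi_l$, with coefficient $-\pi_p\ell_l(a^+_{p,i-1}+a^-_{p,i-1})$. This gives the bound at the frontier. Beyond the frontier, the preceding link is also unlit. Then $a_{p,i-1}=0$ if $i>1$, and $\pi_p=0$ if $i=1$.

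(d) A link that is not on has more than $d/3$ coordinates with $|t_{j,h}|<1$. So $\ell_j\,\partial_j\phi_j\ge1/3$ for such a link. Let $p$ be the first phase whose last link is not on.

Suppose $\max m^\pm_{p,s}\ge1/6$. Then $\tilde a^+_{p,s}+\tilde a^-_{p,s}\ge1$, so $\partial_{p,s}O_p\le-1/3$. By (a) and (b), differentiating the gates contributes at most $C$, and all other contributions are nonpositive. A large $C_0$ gives the claim.

Otherwise $\omega_p=1$ nearby and $\Omega_{p-1}=0$. So $\pi_p=1$, and no gate depends locally on phase $p$. For the first link $j$ of this phase that is not on, $\partial_jH\le\partial_jI_p\le-1/3$. ∎

### C.2 Hiding the Curvature

The chain has curvature of order $s$. We move that curvature onto a variable that will be stiff in the geometry. For $e\in\mathbb R^{Jd}$, let $u=y-e$ and $\zeta(e)=\sin(\sqrt d\,e)/\sqrt d$, applied coordinatewise. Define
$$\Phi(y,e)=\sum_p\pi_p(y)I_p(u)+\sum_p\pi_p(u)\langle\nabla I_p(u),\zeta(e)\rangle+C_0\sum_pO_p(y).$$

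**Lemma 5.** *We have $|\Phi|\le CN$ and $\nabla\Phi(y,0)=(\nabla H(y),0)$. Along any line with $\|\dot y\|,\|\dot e\|\le1$ and $\|\dot u\|\le3/s$, we have $|\Phi''|\le C$. The gradient and Hessian of $\Phi$ are bounded by $C_*$.*

*Proof.* The identity at $e=0$ follows by differentiation.

Put $\Theta_p=\langle\nabla I_p(u),\zeta(e)\rangle$. On one phase, $\|\nabla I_p\|\le C\sqrt s$ and $\|\zeta\|\le\sqrt s$. Along the line, $\|\zeta'\|\le1$ and $\|\zeta''\|_1\le\sqrt d$. Lemma 4(b) gives $|I_p'|,|I_p''|\le C$, $|\Theta_p|\le Cs$ and $|\Theta_p'|\le C\sqrt s$. It also gives
$$|\Theta_p''|\le|\nabla^3I_p[\dot u,\dot u,\zeta]|+2|\nabla^2I_p[\dot u,\zeta']|+|\langle\nabla I_p,\zeta''\rangle|\le C .$$
By Lemma 4(a), the three sums in $\Phi$ have second derivatives at most $C$, $C(s^{-2}s+s^{-1}\sqrt s+1)$ and $C$. Their values are at most $C$, $Cs$ and $CN$, and $s\le N$.

Taking $\|\dot y\|,\|\dot e\|\le1/s$ bounds the Hessian by $Cs^2$. A bounded function with bounded Hessian has bounded gradient. ∎

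### C.3 The Objective and the Geometry

Index both block rows and block columns by $\tau=(j,\beta)$, where $\beta=(\beta_0,\iota,\iota')\in[r]\times\{\pm1\}^2$. Add one *spare* block row and one spare block column. The objective depends only on the vector $x$ that lists the first columns $x_\tau\in\mathbb R^d$ of the diagonal tiles $\tau$.

Draw independent uniform signs $\eta_{\beta_0}$ and $\eta_{j,h,\beta_0}$, and define:

- $o_{j,h}$, the vector with entry $(4r)^{-1/2}$ at position $h$ of each $x_{(j,\beta)}$, and zeros elsewhere;
- $c_{j,h}$, the same vector with each such entry multiplied by $\iota\,\eta_{j,h,\beta_0}$;
- $D$, the diagonal matrix that multiplies $x_{(j,\beta)}$ by $\iota'\eta_{\beta_0}$.

The $4Jd$ vectors $o_{j,h},c_{j,h},Do_{j,h},Dc_{j,h}$ form an orthonormal set $\mathcal V$. Let $y_{j,h}=\langle c_{j,h},x\rangle$ and $e_{j,h}=\langle Dc_{j,h},x\rangle$. Let $z$ be the projection of $x$ onto $\mathcal V^\perp$. Define
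$$f=\chi\,\Phi(y,e)+\int_0^{\|z\|}\min\{t,R\}\,dt,\qquad\chi=1-\Gamma(\|z\|/R),$$
where $R$ is large and depends only on $N,d,\kappa$.

In the tile model take $(\kappa_1,\kappa_2)=(\kappa,1)$. In the Gram model take $\kappa_1=\sqrt{\kappa\min\{d,\kappa\}}$ and $\kappa_2=\kappa/\kappa_1$.

On the spare blocks, and on blocks where $D=-1$, set $A_\tau=\kappa_1I$ and $B_\tau=\kappa_2I$. On a block $\tau=(j,\beta)$ where $D=+1$, set $B_\tau=I$. There, let $A_\tau$ have eigenvalue $1$ on the span of the restriction of $\sum_h(c_{j,h}+o_{j,h})$, and eigenvalue $\kappa_1$ on its orthogonal complement.

Define
$$\mathcal U(x)=\{v\in\mathcal V:|\langle v,x\rangle|>\delta\|z\|\}.$$
Call $x$ *regular* if $\mathcal U(x)$ contains none of the vectors $Do_{j,h}$ and $Dc_{j,h}$. At a regular point with $\|z\|\le R$ we have $\|e\|\le C_*\delta$.

**Lemma 6.** *The function $f$ satisfies Assumptions 1 and 3 with gap $CN$ and smoothness $C$. For small $\delta$, we have $\|\nabla f\|_{\mathcal H^{-1}}\ge1/8$ in each of two cases: when $\|z\|>R/2$, and when $x$ is regular and link $J$ is not on.*

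*Proof.* The coordinates of $u$ are the inner products of $x$ with the orthogonal vectors $(I-D)c_{j,h}$. These have norm $\sqrt2$ and are supported where $\mathcal H=\kappa I$. So a line of unit $\mathcal H$-speed has $\|\dot u\|\le\sqrt{2/\kappa}\le3/s$, and Lemma 5 applies. The cutoff and the integral add at most $1+C_*/R$ to the second derivative. This proves smoothness. The gap bound follows from $|\Phi|\le CN$.

If $\|z\|>R/2$, the derivative of $f$ along $z/\|z\|$ is at least $R/2-CN/R\ge\sqrt\kappa$. This direction has $\mathcal H$-norm at most $\sqrt\kappa$.

Otherwise $\chi=1$. Take $j$ from Lemma 4(d), and let
$$v=(I+D)\sum_h(c_{j,h}+o_{j,h})/\sqrt d .$$
Then $\|v\|_{\mathcal H}=\|v\|=2$. Moving along $v$ fixes $z$, and moves $y_j$ and $e_j$ along $(1,\dots,1)/\sqrt d$. By Lemma 5, $\langle\nabla f,v\rangle\le-1/3+C_*\delta\le-1/4$. ∎

### C.4 The Oracle and Its Reports

At an irregular point, the oracle returns the exact gradient. Now let $x$ be regular. Put $j=j(y)$ if $\|z\|<R$, and $j=1$ otherwise. Define:

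- $\hat z$, the unit vector along $x-\sum_{v\in\mathcal U(x)}\langle v,x\rangle v$, or zero if that vector vanishes;
- $g_0$, the derivative of $f$ along $z/\|z\|$ (zero if $z=0$), rounded toward zero to a multiple of $\delta$;
- $g_{l,h}$, the number $\chi\,\partial H(y)/\partial y_{l,h}$, rounded in the same way.

The *message* at $x$ consists of $j$, $g_0$, the numbers $g_{l,h}$, and the labels of the vectors in $\mathcal U(x)$. It takes values in a finite set whose size does not depend on $r$.

By Lemmas 4(c) and 5 and the definition of $\mathcal U$,
$$\nabla f=g_0\hat z+\sum_{l\le j}\sum_hg_{l,h}c_{l,h}+\mathrm{err}.$$
Here $\mathrm{err}$ is a combination of $\hat z$ and the vectors of $\mathcal V$, with coefficients at most $C_*\delta$ in absolute value.

Draw independent coins $\xi_1,\dots,\xi_d\sim\mathrm{Bernoulli}(q)$ and $\xi_0\sim\mathrm{Bernoulli}(\delta)$. The oracle returns
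$$G=g_0\hat z+\sum_{l<j}\sum_hg_{l,h}c_{l,h}+\sum_hg_{j,h}\Big(o_{j,h}+\frac{\xi_h}q(c_{j,h}-o_{j,h})\Big)+\frac{\xi_0}\delta\,\mathrm{err}+\frac{\xi_0}{\sqrt\delta}\,\mathrm{pad}.$$
The frontier sum is omitted if $j=J+1$. The matrix $\mathrm{pad}$ is independent of the coins and centered, so $G$ is unbiased.

Before padding, the covariance $C_\tau$ of the noise in $x_\tau$ satisfies $C_\tau\preceq v_\tau I_d$, where
$$v_\tau=\frac C{rdq}\mathbf 1\{\tau\text{ belongs to link }j\}+C_*\delta\Big(\|\hat z_\tau\|^2+\frac1r\Big).$$
These numbers depend only on $j$ and $\hat z$, and $\sum_\tau v_\tau\le C/(dq)+C_*\delta$.

*Tile model.* Pad each $x_\tau$ independently with covariance $v_\tau I-C_\tau$. The report is then determined by the numbers $v_\tau$, and
$$\mathbb E\|\Xi\|_{\mathcal H^{-1}}^2\le\sum_\tau v_\tau\Big(1+\frac d\kappa\Big)\le\frac Cq\Big(\frac1d+\frac1\kappa\Big)+C_*\delta .$$

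*Gram model.* Use three kinds of pads, all independent:

- in block row $\tau$ of the first spare column, a vector with covariance $v_\tau I-C_\tau$;
- in the first spare row, at the first column of block column $\tau$, a scalar with variance $dv_\tau-\operatorname{tr}C_\tau$;
- where the first spare row meets the first spare column, a scalar with variance $\sum_\tau\operatorname{tr}C_\tau$.

Different diagonal tiles share no row or column. Hence the full matrices $\mathbb E\,\Xi\Xi^\top$ and $\mathbb E\,\Xi^\top\Xi$ are diagonal. Block row $\tau$ has covariance $v_\tau I$, and the first column of block column $\tau$ has total variance $dv_\tau$. The first spare row and the first spare column each have total variance $d\sum_\tau v_\tau$. So the report is again determined by the numbers $v_\tau$.

Within each tile, $c_{j,h}-o_{j,h}$ is orthogonal to $\sum_{h'}(c_{j,h'}+o_{j,h'})$. The frontier noise therefore contributes at most $C/(q\kappa_1)$ to $\mathbb E\|\Xi\|^2_{\mathcal H^{-1}}$. The three kinds of pads contribute at most $\sum_\tau v_\tau$ times $(1+d/\kappa_1)/\kappa_2$, $d/\kappa_1$ and $d/\kappa$, respectively. In total,
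$$\mathbb E\|\Xi\|_{\mathcal H^{-1}}^2\le\frac Cq\Big(\frac1{\kappa_1}+\frac1{d\kappa_2}\Big)+C_*\delta .$$

Since $d\ge k/2$, in both models the variance is at most $C/(q\mathsf p)+C_*\delta$. For any $\sigma_0$ larger than an absolute constant, taking $q=2C/(\mathsf p\sigma_0^2)\le1$ and $\delta$ small makes the variance at most $\sigma_0^2$.

### C.5 Slow Progress

Consider an algorithm with $T\le J/(48q)$ queries $x_1,\dots,x_T$ and output $x_{T+1}$. Take $\delta$ so small that
$$T\delta\le\tfrac18,\qquad4Jd\,\delta^2\le1,\qquad\sqrt d\,sR\,\delta\le\tfrac12 .$$
With probability at least $7/8$, every coin $\xi_0$ is zero. Condition on such an outcome of all the oracle's coins, and on the algorithm's randomness.

Let $\mathcal E_t$ be the set of vectors *exposed* before round $t$. It contains all the vectors $o_{l,h}$. For each earlier round, with frontier $j$, it also contains every $c_{l,h}$ with $l<j$, and every $c_{j,h}$ whose coin $\xi_h$ was one.

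**Lemma 7.** *For large $r$, with probability at least $7/8$ over the signs, $\mathcal U(x_t)\subseteq\mathcal E_t$ for all $t\le T+1$.*

*Proof.* Fix $t$ and a sequence of $t-1$ messages that respects these inclusions. The messages fix the labels in $\mathcal E_t$. Each earlier answer and report is a function of its query, its message, the coins and the vectors of $\mathcal E_t$. So the query $x_t$ obtained by simulating these messages depends only on the vectors of $\mathcal E_t$.

Let $x'$ be the component of $x_t$ orthogonal to $\mathcal E_t$, and let $v\in\mathcal V\setminus\mathcal E_t$. Conditionally on the other signs, $\langle v,x_t\rangle=\langle v,x'\rangle$ is a sum of $r$ independent signs that $x'$ does not depend on. Its squared coefficients total at most $\|x'\|^2/r$. Hoeffding's inequality gives
$$|\langle v,x_t\rangle|\le\delta\|x'\|/2$$
except with probability $2e^{-r\delta^2/8}$.

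If this holds for all such $v$, then $\|z\|\ge\|x'\|/2$, and hence $\mathcal U(x_t)\subseteq\mathcal E_t$. Take a union bound over $t$, $v$ and the message sequences, whose number does not depend on $r$. By induction on $t$, the real run coincides with one of these simulations. ∎

On this event all the points $x_t$ are regular. When $\|z\|<R$, every unexposed coordinate has $|t_{l,h}|\le1/2$. A lit link therefore has at least $d/12$ exposed vectors $c_{l,h}$.

Consider the first round whose frontier exceeds a given link $l$. Before that round, no $c$-vector of a later link was exposed, and those of link $l$ were exposed only by coins. So link $l$ is lit, and at least $d/12$ coins equalled one in rounds with frontier $l$.

It follows that reaching frontier $J+1$ requires at least $Jd/12$ coins equal to one. The expected number of such coins is $Tdq$. By Markov's inequality, this happens with probability at most $12Tq/J\le1/4$.

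Thus, with probability at least $1/2$, the output is regular and either has $\|z\|>R/2$ or leaves link $J$ unlit. Lemma 6 gives $\mathbb E\|\nabla f(X_{\rm out})\|_{\mathcal H^{-1}}\ge1/16$. The same bound holds for some fixed choice of the signs.

Finally, let $C_1$ be the smoothness constant of $f$. Replace $f$ by
$$\frac{C_1(32\epsilon)^2}L\,f\Big(\frac{LX}{32C_1\epsilon}\Big),$$
and scale the oracle accordingly. The new instance has smoothness $L$, gap at most $CN\epsilon^2/L$, and noise level $32\epsilon\sigma_0$. The expected dual gradient norm at the output is at least $2\epsilon$.

Take $N=\lfloor L\Delta/(C\epsilon^2)\rfloor$ and $\sigma_0=\sigma/(32\epsilon)$. The hypothesis of Theorem 2 ensures that $N\ge s$ and that $\sigma_0$ is large enough. Every algorithm achieving (1) therefore needs more than
$$\frac{Ns}{48q}\ge c\,\sqrt\kappa\,\mathsf p\,\frac{L\Delta\sigma^2}{\epsilon^4}$$
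queries. ∎
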